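# Prequential Learning Without Uniform Convergence: The Price Is Exactly Quadratic

Claude

*Autonomous unpublished manuscript*

## Abstract

In prequential learning, a learner observes an arbitrary stochastic process and is compared with the best hypothesis in hindsight. Both are scored by conditional risks, which the learner never sees. Dawid and Tewari proved that this is possible exactly when online learning is possible, for binary classification and absolute-loss regression. Their argument needs uniform convergence, which fails for many online learnable problems.

We settle the question for general bounded losses. For proper learners, the equivalence always holds: an average online regret of $r(n)$ yields an average prequential regret of $O(r(\sqrt n)+1/\sqrt n)$, in expectation and with high probability. The square root is unavoidable for every regular rate no faster than $n^{-1/2}$. In particular, over classes with online regret at most $\sqrt n$, the worst-case prequential regret is $\Theta(n^{3/4})$. For improper learners, the equivalence is false. There is a multiclass class of Littlestone dimension two whose minimax prequential regret equals $n$.

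## 1 INTRODUCTION

Online algorithms are often applied to random data whose distribution depends on the past. In imitation learning, the current policy determines which states are visited (Ross et al., 2011). In performative prediction, a population reacts to the deployed model (Farina and Perdomo, 2026). A regret bound controls the losses on the observed samples, but the quantity of interest is the risk under the distributions that produced them.

Dawid and Tewari (2022) formalized this goal as *prequential learnability*. The learner's cumulative conditional risk must approach that of the best hypothesis in hindsight, uniformly over all processes. They proved that prequential and online learnability coincide for binary classification and absolute-loss regression. They left convergence rates and guarantees beyond expectation for further work.

The difficulty is that the best hypothesis depends on the samples, so its observed losses need not resemble its risks. The usual remedy is a martingale law of large numbers that holds uniformly over the class. Such a law fails for convex losses in high dimension (Shalev-Shwartz et al., 2010) and for some online learnable multiclass problems (Hanneke et al., 2023). For convex losses one can work with gradients instead. To our knowledge, it has remained open whether online learnability alone suffices, and at what rate.

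We answer both questions.

1. **Proper online learnability suffices.** Restarting any proper no-regret learner every $\sqrt n$ rounds gives a prequential learner. The loss only needs to be bounded.
2. **The price is exactly quadratic.** If $D/\epsilon^2$ rounds suffice for average online regret $\epsilon$, then $O(D^2/\epsilon^4)$ rounds suffice prequentially. Some classes require $\Omega(D^2/\epsilon^4)$ rounds for every learner, however many samples it receives per round.
3. **Improper online learnability does not suffice.** A multiclass class of Littlestone dimension two can force the largest possible prequential regret. Dimension one never prevents prequential learning.

The upper bound replaces the hindsight comparator by a predictable sequence that changes rarely. The lower bounds use processes in which most examples that could have been drawn reveal the future, while the examples actually drawn do not. Complete proofs are in the appendices.

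## 2 BACKGROUND: PREQUENTIAL LEARNING

### 2.1 Two Notions of Regret

Let $\mathcal Z$ be a standard Borel space of examples, $\mathcal G$ a measurable set of decisions, and $\ell:\mathcal G\times\mathcal Z\to[0,1]$ a measurable loss. We extend $\ell$ to distributions in either argument by taking expectations. Infima over hypotheses are assumed measurable, which is automatic in our constructions.

A *learner* with horizon $n$ maps each history $z_{<t}$ to a distribution $q_t$ on $\mathcal G$. Its *online regret* against a class $\mathcal F\subseteq\mathcal G$ is

$$
\sup_{z_1,\dots,z_n}\Big[\sum_{t=1}^n\ell(q_t,z_t)-\inf_{f\in\mathcal F}\sum_{t=1}^n\ell(f,z_t)\Big].
$$

Let $V_n(\mathcal F,\mathcal G)$ be the infimum of this quantity over learners with decisions in $\mathcal G$.

Now let $Z_1,\dots,Z_n$ be any stochastic process, and let $P_t$ be the conditional law of $Z_t$ given $Z_{<t}$. The learner sees only the examples. Its *prequential regret* is the random variable

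$$
\mathrm{Preq}_n=\sum_{t=1}^n\ell(q_t,P_t)-\inf_{f\in\mathcal F}\sum_{t=1}^n\ell(f,P_t).
$$

The corresponding minimax value is

$$
W_n(\mathcal F,\mathcal G)=\inf_{\text{learners}}\ \sup_{\text{processes}}\ \mathbb E[\mathrm{Preq}_n].
$$

A learner is *proper* if its decisions lie in $\mathcal F$. In that case we write $V_n(\mathcal F)$ and $W_n(\mathcal F)$. After division by $n$, these are the values studied by Dawid and Tewari (2022). A class is *online learnable* if $V_n=o(n)$ and *prequentially learnable* if $W_n=o(n)$. Deterministic sequences are processes, so $V_n\le W_n$.

### 2.2 Existing Guarantees

The standard analysis bounds $\mathbb E[\mathrm{Preq}_n]$ by the online regret plus

$$
\mathbb E\sup_{f\in\mathcal F}\sum_{t=1}^n\big(\ell(f,Z_t)-\ell(f,P_t)\big).\tag{1}
$$

The sequential Rademacher complexity of the loss class controls (1) (Rakhlin et al., 2015). For the losses considered by Dawid and Tewari, online learnability makes this complexity sublinear. For general losses, (1) can be linear in $n$ even when $V_n=O(\sqrt n)$.

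Convex problems on a Hilbert ball admit another analysis. After linearization, the hindsight comparator enters only through an inner product with a vector martingale. This gives $O(\sqrt n)$ bounds for Lipschitz losses, as in the saddle-point analysis of Nemirovski et al. (2009). Yan et al. (2021) obtain faster, bias-dependent bounds for smooth non-negative losses. These arguments rely on gradients and on the geometry of the domain.

## 3 NEW RATES FOR GENERAL LOSSES

### 3.1 Upper Bound by Restarting

We state the reduction with an intermediate class $\mathcal H$, so that it also covers some improper learners. The proper case is $\mathcal F=\mathcal H=\mathcal G$.

**Theorem 1.** *Let $\mathcal F,\mathcal H\subseteq\mathcal G$ and $n=KL$. Let $A$ be a learner with horizon $L$, decisions in $\mathcal G$, and online regret at most $R$ against $\mathcal H$. Run $A$ afresh on each of $K$ consecutive blocks of length $L$. For every process, its prequential regret against $\mathcal F$ satisfies*

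$$
\mathbb E[\mathrm{Preq}_n]\le KR+L\,V_K(\mathcal F,\mathcal H).
$$

*For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\mathrm{Preq}_n\le KR+L\,V_K(\mathcal F,\mathcal H)+\sqrt{2n\ln(1/\delta)}.
$$

*In particular, for every $n$ and $k=\lfloor\sqrt n\rfloor$,*

$$
V_n(\mathcal F)\le W_n(\mathcal F)\le 2k\,V_k(\mathcal F)+2k.\tag{2}
$$

*Thus proper online learnability and proper prequential learnability are equivalent.*

The upper bounds also hold when $P_t$ is the conditional law given a larger filtration to which the examples are adapted.

### 3.2 A Matching Lower Bound

Inequality (2) turns an online regret of $\sqrt n$ into a prequential regret of $O(n^{3/4})$. Neither analysis in Section 2.2 loses in the exponent. The next theorem shows that in general this loss is necessary.

**Definition 1 (Regular rate).** A function $r:[1,\infty)\to(0,1]$ is *regular* if $r(1)=1$, $r$ is non-increasing, and $\sqrt x\,r(x)$ is non-decreasing.

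Examples are $x^{-\alpha}$ for $0<\alpha\le1/2$, and $\min\{1,\sqrt{D/x}\}$ for $D\ge1$.

**Theorem 2.** *Let $r$ be regular. Every class with $V_n(\mathcal F)\le n\,r(n)$ for all $n$ satisfies*

$$
W_n(\mathcal F)\le4\,n\,r(\sqrt n)\quad\text{for all }n.
$$

*Conversely, there is a single problem, with $\mathcal F$ and $\mathcal Z$ countable, such that*

$$
V_n(\mathcal F)\le n\,r(n)\quad\text{and}\quad W_n(\mathcal F)\ge\tfrac1{40}\,n\,r(\sqrt n)\quad\text{for all }n.
$$

For $r(x)=\min\{1,\sqrt{D/x}\}$, the worst-case value is $\Theta(\min\{n,\sqrt D\,n^{3/4}\})$, with no logarithmic gap. For small $\epsilon$, this is the sample complexity $\Theta(D^2/\epsilon^4)$ stated in the introduction.

Table 1 shows that the slowdown needs both sampling and adaptivity. Its two middle rows follow from Lemma 1 in Appendix A.

**Table 1.** Worst-case regret of proper learners over classes with $V_n\le\sqrt n$ for all $n$.

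| Setting | Feedback | $P_t$ depends on past samples | Regret |
|---|---|---|---|
| Individual sequences | $z_t$ | Not applicable | At most $\sqrt n$ |
| Independent examples | $Z_t$ | No | At most $\sqrt n$ |
| Revealed distributions | $P_t$ | Yes | At most $\sqrt n$ |
| Prequential learning | $Z_t$ | Yes | $\Theta(n^{3/4})$ |

### 3.3 Improper Learners

Consider multiclass classification with countable instance and label sets $\mathcal X$ and $\mathcal Y$, the zero-one loss, and $\mathcal G=\mathcal Y^{\mathcal X}$. The Littlestone dimension of $\mathcal F$ equals its optimal deterministic mistake bound on realizable sequences (Daniely et al., 2015). If this dimension is $d<\infty$, then $V_n(\mathcal F,\mathcal G)=O(\sqrt{dn\log n})$ (Hanneke et al., 2023).

**Theorem 3.** *In this setting:*

1. *There is a countable class of Littlestone dimension two with $W_n(\mathcal F,\mathcal G)=n$ for every $n$.*
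2. *Every class of Littlestone dimension at most one has $W_n(\mathcal F,\mathcal G)=O(n^{3/4}\sqrt{\log n})$.*

The first class can be learned with two mistakes on every realizable sequence. Yet every learner errs almost always on some process for which a member of the class has almost zero conditional risk in every round.

**Several samples per round.** Suppose that round $t$ reveals $m$ conditionally independent examples from $P_t$. The lower bounds in Theorems 2 and 3 hold unchanged for every finite $m$, with the same classes. We prove them in this form.

**Related work in learning.** Auxiliary online learners are used to control stochastic errors by Nemirovski et al. (2009). The use of two time scales in Theorem 1 resembles the swap-regret reductions of Dagan et al. (2024) and Peng and Rubinstein (2024). Lemma 1 is a form of the passage from oblivious to adaptive opponents (Cesa-Bianchi and Lugosi, 2006, Section 4.1).

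Labels that identify a hypothesis are a standard device in multiclass counterexamples (Daniely et al., 2015; Hanneke et al., 2023). Separations of a similar flavor are known between oblivious and adaptive streaming (Kaplan et al., 2021) and between online and private learning (arXiv:2612.36889). Dawid and Tewari also study a batch notion, in which one hypothesis is chosen after all the data are seen. We do not treat that notion here.

### 3.4 Proof Sketch for Theorems 2 and 3

Time is divided into blocks. Each block has a *name*, and a secret table assigns a vector of labels to every possible name. Each example displays most of the table, but omits the entry of its own block. The process chooses the next name among those omitted by every example drawn so far. The learner therefore cannot predict any label.

A hypothesis is a short table. It is rewarded on an example only if the displayed table confirms all its other entries. The hypothesis consisting of the realized names is confirmed by most of the support of every $P_t$, so its conditional risk is small.

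The confirmation rule also makes online learning easy. One example on which a hypothesis is rewarded discloses its labels for all other blocks. With $d$ blocks of length $d$, an online learner only has to guess $d$ labels and identify $d$ names. Its regret is $O(\sqrt{dn})$, whereas the prequential learner faces $d^2$ unpredictable labels.

## 4 CASE STUDIES

### 4.1 Performative Prediction

Deploying a model $\theta$ induces a distribution $\mathcal D(\theta)$. A mixture $\mu$ is $\epsilon$-*performatively stable* if

$$
\mathbb E_{\theta\sim\mu}\,\ell(\theta,\mathcal D(\theta))\le\inf_{\theta'}\mathbb E_{\theta\sim\mu}\,\ell(\theta',\mathcal D(\theta))+\epsilon.
$$

Farina and Perdomo (2026) prove that the iterates of a deterministic no-regret learner form a stable mixture after averaging over the samples. Their high-probability guarantee for the realized mixture assumes a Lipschitz loss and depends on a covering number of the model class.

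Suppose that the learner has regret $R_k$ at horizon $k$, and restart it every $k$ rounds for $n=k^2$ rounds. Apply Theorem 1 with $P_t=\mathcal D(\theta_t)$. With probability at least $1-\delta$, the uniform mixture of the realized iterates is $\epsilon$-stable for

$$
\epsilon=\frac{2R_k}{k}+\sqrt{\frac{2\ln(1/\delta)}{n}}.\tag{3}
$$

This is slower than their bound when the covering number is small, but it needs neither continuity nor a finite cover.

### 4.2 Imitation Learning

In the reduction of Ross et al. (2011), let $Z_t$ be a trajectory of the current policy, labeled by the expert. Let $\ell(\pi,Z_t)\in[0,1]$ be the average imitation loss of $\pi$ along it. Then $\ell(\pi,P_t)$ is the risk of $\pi$ under the current state distribution.

For a deterministic proper online learner with restarts, (3) bounds the average excess of this risk over that of the best policy in hindsight. No convexity or uniform convergence assumption on the policy class is needed.

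## 5 CONCLUSION

For proper learners and bounded losses, online and prequential learnability coincide. In the worst case, passing from the first to the second squares the number of rounds. For improper learners, the equivalence fails at Littlestone dimension two.

Two questions remain. Theorem 2 does not decide whether (2) is tight for classes with $V_n=o(\sqrt n)$. Also, Theorem 1 gives a sufficient condition for improper prequential learnability, but we do not have a characterization.

# Appendices

## A PROOFS OF TOOL LEMMAS

### A.1 Learning from Revealed Distributions

**Lemma 1.** *Let $B$ be a learner with horizon $K$, decisions in $\mathcal H$, and online regret at most $R'$ against $\mathcal F$. For distributions $Q_1,\dots,Q_K$ on $\mathcal Z$, define distributions on $\mathcal H$ by*

$$
\mu_k=\int B_k(\cdot\mid z_1,\dots,z_{k-1})\,Q_1(dz_1)\cdots Q_{k-1}(dz_{k-1}).
$$

*Then $\mu_k$ depends only on $Q_1,\dots,Q_{k-1}$, and*

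$$
\sum_{k=1}^K\ell(\mu_k,Q_k)\le\inf_{f\in\mathcal F}\sum_{k=1}^K\ell(f,Q_k)+R'.
$$

*Proof.* Fix $f\in\mathcal F$. Every sequence $z_1,\dots,z_K$ satisfies

$$
\sum_k\ell\big(B_k(\cdot\mid z_{<k}),z_k\big)\le\sum_k\ell(f,z_k)+R'.
$$

Integrate against $Q_1\otimes\cdots\otimes Q_K$, and then take the infimum over $f$. ∎

The lemma is a deterministic statement about every sequence of distributions. It therefore applies pathwise when the $Q_k$ are random.

### A.2 The Hard Process

A *name* is a pair $s\in\mathbb N\times\mathbb N$, and its first coordinate is its *slot*. A *table* is a function on a finite set of names. We identify tables with their graphs, so $h\subseteq\tau$ means that $\tau$ extends $h$. Write $h\setminus s$ for $h$ with its entry at $s$, if any, removed. We say that

$$
h\text{ accepts }(s,\tau)\quad\text{if}\quad s\in\operatorname{dom}h\ \text{ and }\ h\setminus s\subseteq\tau.
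$$

Fix positive integers $K,L,m$, an integer $M>m$, and a finite label set $\Lambda$. In this subsection, tables take values in $\Lambda^L$. An example is a tuple $(s,j,\tau,y)$ consisting of a name, a position $j\in[L]$, a table, and a label $y\in\Lambda$. A table $h$ *fits* this example if it accepts $(s,\tau)$ and $h(s)_j=y$.

**Lemma 2.** *There is a finite family of processes, indexed by $\phi$, with $KL$ rounds and with all names in slots $1,\dots,K$. Round $t$ consists of $m$ examples that, given the past, are independent with a common law $P_t$. They share a label $Y_t$. The family has two properties.*

**(a)** *If $\phi$ is uniformly random, then $Y_t$ is uniform on $\Lambda$. It is independent of the earlier rounds and the unlabeled parts of the current examples, taken jointly.*

**(b)** *For every $\phi$ and every sample path, there is a table $f$, with one name in each slot of $[K]$, such that*

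$$
P_t\{z:f\text{ fits }z\}\ge1-m/M\quad\text{for every }t.
$$

*Proof.* For $k\in[K]$, identify the sequences $a=(a_1,\dots,a_{(k-1)L})$ of subsets of $[M]$ with distinct names in slot $k$. Call this finite set of names $N_k$. The index $\phi$ ranges over all maps $N_1\cup\dots\cup N_K\to\Lambda^L$.

For a round $t=(k-1)L+j$ with $j\in[L]$, and for $i\in[M]$, let

$$
D_{t,i}=\bigcup_{k'<k}N_{k'}\ \cup\ \Big\{a\in\bigcup_{k'>k}N_{k'}:\ i\notin a_t\Big\}.
$$

Names in later slots are sequences of length at least $kL\ge t$, so $a_t$ is defined.

Draw indices $I_{t,1},\dots,I_{t,m}$ for all rounds independently and uniformly from $[M]$. Let

$$
J_t=\{I_{t,1},\dots,I_{t,m}\},\qquad S_k=(J_1,\dots,J_{(k-1)L})\in N_k.
$$

The examples of round $t=(k-1)L+j$ are $z_t(I_{t,1}),\dots,z_t(I_{t,m})$, where

$$
z_t(i)=\big(S_k,\ j,\ \phi|_{D_{t,i}},\ \phi(S_k)_j\big).
$$

Fix $\phi$. In every block before the last, the domain $D_{t,i}$ of the displayed table determines $i$. Hence $S_k$ is a function of the examples in earlier blocks. The current indices are independent of the past. It follows that the current examples are conditionally independent, and that $P_t$ is the law of $z_t(i)$ for uniform $i\in[M]$.

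To prove (a), condition on all the indices. Every observed table entry or label is then a fixed coordinate of $\phi$, and these coordinates are independent and uniform. The coordinate $Y_t=\phi(S_k)_j$ has not been displayed, for three reasons:

- A table from a round $t'$ in an earlier block omits $S_k$, because its index belongs to $J_{t'}=(S_k)_{t'}$.
- A table from block $k$ omits all of $N_k$.
- Each earlier label is a different coordinate of $\phi$.

Thus $Y_t$ is uniform given the indices and all the stated observations, which proves (a).

To prove (b), take $f=\phi|_{\{S_1,\dots,S_K\}}$. Let $t$ lie in block $k$, and let $i\notin J_t$. Every $S_{k'}$ with $k'<k$ belongs to $D_{t,i}$. So does every $S_{k'}$ with $k'>k$, because $(S_{k'})_t=J_t$. Hence $f$ fits $z_t(i)$. Since $|J_t|\le m$, (b) follows. ∎

## B PROOF OF THEOREM 1

### B.1 Decomposition

Let $(\mathscr A_t)$ be a filtration to which the examples are adapted, and let $P_t$ be the conditional law of $Z_t$ given $\mathscr A_{t-1}$. Let $T_k$ be the $k$th block, and set $Q_k=\frac1L\sum_{t\in T_k}P_t$.

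Fix $R'>V_K(\mathcal F,\mathcal H)$ and a learner $B$ as in Lemma 1. Let $\mu_1,\dots,\mu_K$ be the resulting distributions, and put $\nu_t=\mu_k$ for $t\in T_k$. These distributions appear only in the analysis. Both $q_t$ and $\nu_t$ are $\mathscr A_{t-1}$-measurable. Define

$$
\xi_t=\big[\ell(q_t,P_t)-\ell(\nu_t,P_t)\big]-\big[\ell(q_t,Z_t)-\ell(\nu_t,Z_t)\big].
$$

Then

$$
\mathrm{Preq}_n=\sum_t\big[\ell(q_t,Z_t)-\ell(\nu_t,Z_t)\big]+\Big[\sum_t\ell(\nu_t,P_t)-\inf_{f\in\mathcal F}\sum_t\ell(f,P_t)\Big]+\sum_t\xi_t.\tag{4}
$$

### B.2 Bounds on the Three Terms

Within a block, $\nu_t$ is a fixed mixture over $\mathcal H$. Its total loss on the block is at least the infimum over $\mathcal H$. The regret bound of $A$ therefore makes the first term of (4) at most $KR$.

By linearity, the second term equals

$$
L\Big[\sum_k\ell(\mu_k,Q_k)-\inf_{f\in\mathcal F}\sum_k\ell(f,Q_k)\Big].
$$

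Lemma 1 bounds it by $LR'$ on every sample path.

Finally, $\mathbb E[\xi_t\mid\mathscr A_{t-1}]=0$, and $\xi_t$ lies in an $\mathscr A_{t-1}$-measurable interval of length two. So the third term has mean zero. By the Hoeffding–Azuma inequality, it exceeds $\sqrt{2n\ln(1/\delta)}$ with probability at most $\delta$.

### B.3 Putting the Terms Together

Combine these bounds and let $R'\downarrow V_K(\mathcal F,\mathcal H)$. This proves the first two claims, because $\mathrm{Preq}_n$ does not depend on $B$.

For (2), take $\mathcal F=\mathcal H=\mathcal G$ and $K=L=k$, and let $R\downarrow V_k(\mathcal F)$. Play arbitrarily in the remaining $n-k^2\le2k$ rounds. Each of them adds at most one to the regret. ∎

## C PROOF OF THEOREM 2

### C.1 The Upper Bound

Let $k=\lfloor\sqrt n\rfloor$. Regularity gives

$$
k^2r(k)=k^{3/2}\cdot\sqrt k\,r(k)\le n^{3/4}\cdot n^{1/4}r(\sqrt n)=n\,r(\sqrt n).
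$$

It also gives $n\,r(\sqrt n)\ge n^{3/4}\ge k$. Substituting into (2) yields $W_n(\mathcal F)\le4n\,r(\sqrt n)$.

### C.2 A Class at One Scale

Fix $d\ge1$. Use names in slots $1,\dots,d$ and tables with values in $\{\pm1\}^d$. Let $\mathcal Z_d$ be the set of all examples $(s,j,\tau,y)$ with $j\in[d]$ and $y\in\{\pm1\}$. Let $\mathcal F_d$ be the set of tables with at most one name in each slot, including the empty table. Both sets are countable.

Define the *gain* of $h\in\mathcal F_d$ on $z=(s,j,\tau,y)$ by

$$
g(h,z)=\begin{cases}
0&\text{if }h\text{ has no name in the slot of }s,\\
+1&\text{if }h\text{ fits }z,\\
-1&\text{otherwise.}
\end{cases}
$$

We will use the following monotonicity property:

$$
\text{if }h\subseteq f\in\mathcal F_d\text{ and }h\text{ has a name in the slot of }s,\text{ then }g(h,z)\ge g(f,z).\tag{5}
$$

Indeed, both gains lie in $\{\pm1\}$. If $f$ fits $z$, its only name in that slot is $s$. Then $h(s)=f(s)$ and $h\setminus s\subseteq f\setminus s\subseteq\tau$, so $h$ also fits $z$.

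**Lemma 3.** *For every $n$, there is a learner with decisions in $\mathcal F_d$ such that, on every sequence of length at most $n$ and for every $f\in\mathcal F_d$,*

$$
\sum_t\big[g(f,z_t)-g(q_t,z_t)\big]\le4\min\{n,\sqrt{dn}\}.
$$

*Proof.* If $n<4d$, always play the empty table. The regret is at most $n$, and $n\le2\sqrt{dn}$.

Otherwise let $\eta=\sqrt{d/n}\le1/2$. We combine the multiplicative update of Cesa-Bianchi et al. (2007) with weight sharing in the style of Herbster and Warmuth (1998).

*The algorithm.* A *state* is a triple $\sigma=(I,\psi,h)$. Here $I\subseteq[d]$ is a set of slots to be filled, $\psi$ is a table from which entries are copied, and $h\in\mathcal F_d$ is the current hypothesis. Initially, each state $(I,\emptyset,\emptyset)$ has weight $2^{-d}$, and all others have weight zero. The learner draws a state in proportion to its weight and plays its $h$.

On observing $z=(s,j,\tau,y)$, multiply the weight of each state by $1+\eta g(h,z)$. Call a state *open* if the slot of $s$ belongs to $I$ and $h$ has no name in that slot. All open states then simultaneously transfer a fraction $\eta$ of their weight, as follows.

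- If $h=\emptyset$, the transferred weight is divided equally among the $2^d$ states
$$\big(I,\ (\tau\setminus s)\cup\{(s,u)\},\ \{(s,u)\}\big),\qquad u\in\{\pm1\}^d.$$
- If $h\ne\emptyset$ and $s\in\operatorname{dom}\psi$, it goes to $\big(I,\psi,h\cup\{(s,\psi(s))\}\big)$.
- Otherwise it stays where it is.

Let $w_t$ be the weights before round $t$, and let $U_t$ be their sum. Then $U_1=1$. Transfers preserve the sum, so

$$
U_{t+1}=U_t\big(1+\eta g(q_t,z_t)\big)\le U_t\,e^{\eta g(q_t,z_t)}.\tag{6}
$$

*The potential.* Fix $f\in\mathcal F_d$, and let $I_f$ be its set of occupied slots. Write $|h|$ for the number of entries of $h$. Define

$$
v(I,\psi,h)=\begin{cases}
2^{-d-|f|}&\text{if }I=I_f\text{ and }\psi=h=\emptyset,\\
2^{|h|-|f|}&\text{if }I=I_f\text{ and }\emptyset\ne h\subseteq f\subseteq\psi,\\
0&\text{otherwise.}
\end{cases}
$$

Let $\Phi_t=\sum_\sigma w_t(\sigma)v(\sigma)$. Then $\Phi_t\le U_t$ and $\Phi_1=2^{-2d-|f|}\ge8^{-d}$. We claim that

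$$
\Phi_{t+1}\ge\big(1+\eta g(f,z_t)\big)\Phi_t.\tag{7}
$$

The update is linear and non-negative. It therefore suffices to follow one unit of weight from a state $\sigma=(I_f,\psi,h)$ with $v(\sigma)>0$. Write $z_t=(s,j,\tau,y)$. There are four cases.

1. *The slot of $s$ is not in $I_f$.* Both gains are zero, and no weight moves.
2. *The table $h$ has a name in that slot.* No weight moves, and (5) gives the required inequality.
3. *The state is open and $g(f,z_t)=-1$.* Here $g(h,z_t)=0$. The weight that stays contributes $(1-\eta)v(\sigma)$.
4. *The state is open and $g(f,z_t)=1$.* Again $g(h,z_t)=0$. Moreover, $s\in\operatorname{dom}f$ and $f\setminus s\subseteq\tau$.
   - If $h\ne\emptyset$, then $\psi(s)=f(s)$, so the receiving state has value $2v(\sigma)$.
   - If $h=\emptyset$, the receiving state with $u=f(s)$ has value $2^{1-|f|}$ and gets a share $2^{-d}$ of the transfer. The average value of the receiving states is thus at least $2v(\sigma)$.

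   In both subcases, the total contribution is at least $(1-\eta)v(\sigma)+2\eta v(\sigma)=(1+\eta)v(\sigma)$.

This proves (7). Combine (6) and (7) with $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$ to obtain

$$
\eta\sum_tg(q_t,z_t)\ge-d\ln8+\eta\sum_tg(f,z_t)-\eta^2n.
$$

The regret is therefore at most $(1+\ln8)\sqrt{dn}\le4\sqrt{dn}$. Since $\sqrt{dn}\le n$ here, the lemma follows. ∎

### C.3 Combining All Scales

Let $\mathcal F$ be the disjoint union of the classes $\mathcal F_d$ for $d\ge1$. Let $\mathcal Z$ be the disjoint union of the sets $\mathcal Z_d$ and one additional null example. Define

$$
\Gamma(h,z)=\begin{cases}r(d)\,g(h,z)&\text{if }h\in\mathcal F_d\text{ and }z\in\mathcal Z_d\text{ for the same }d,\\0&\text{otherwise,}\end{cases}
\qquad\ell(h,z)=\frac12-\frac{\Gamma(h,z)}5.
$$

This loss takes values in $[0,1]$.

**Lemma 4.** *This problem satisfies $V_n(\mathcal F)\le n\,r(n)$ for every $n$.*

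*Proof.* For each $d$, run the learner of Lemma 3 on the examples that belong to $\mathcal Z_d$. Let $a_t(d)$ be its expected $\Gamma$-gain in round $t$. The vector $a_t$ has at most one nonzero coordinate, so $\|a_t\|_2\le1$.

We combine these learners by projected gradient ascent (Zinkevich, 2003). The set $\Delta=\{p\in\ell_2(\mathbb N):p\ge0,\ \sum_dp(d)\le1\}$ is closed and convex. Let $p_1=0$, and let $p_{t+1}$ be the projection of $p_t+a_t/\sqrt n$ onto $\Delta$. In round $t$, follow learner $d$ with probability $p_t(d)$, and play an empty table with the remaining probability. This learner is proper, and its expected gain is $\langle a_t,p_t\rangle$.

For each coordinate vector $e_d$, non-expansiveness of the projection gives

$$
\|p_{t+1}-e_d\|_2^2\le\|p_t-e_d\|_2^2-\frac2{\sqrt n}\langle a_t,e_d-p_t\rangle+\frac1n.
$$

Summing over $t$ yields $\sum_t\langle a_t,e_d-p_t\rangle\le\sqrt n$. The regret in $\Gamma$-gain against any $f\in\mathcal F_d$ is therefore at most

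$$
\sqrt n+4r(d)\min\{n,\sqrt{dn}\}.
$$

Regularity gives $\sqrt n\le n\,r(n)$. If $d\ge n$, then $r(d)\,n\le n\,r(n)$. If $d<n$, then $r(d)\sqrt{dn}\le n\,r(n)$. The displayed quantity is thus at most $5n\,r(n)$. Dividing by five converts gains into losses. ∎

### C.4 The Prequential Lower Bound

Fix $n$, a number $m$ of samples per round, and a learner. Let $d=\lfloor\sqrt n\rfloor$. Apply Lemma 2 with $K=L=d$, $\Lambda=\{\pm1\}$, and $M=4m$. Regard its examples as elements of $\mathcal Z_d$, and append null examples until round $n$. Let $Z_t$ denote the first example of round $t$.

Every $h\in\mathcal F$ satisfies

$$
\Gamma\big(h,(s,j,\tau,+1)\big)+\Gamma\big(h,(s,j,\tau,-1)\big)\le0.
$$

For uniformly random $\phi$, Lemma 2(a) therefore gives $\mathbb E\,\Gamma(q_t,Z_t)\le0$. For each fixed $\phi$, we have $\mathbb E\,\Gamma(q_t,P_t)=\mathbb E\,\Gamma(q_t,Z_t)$, because $q_t$ is determined by the past. Hence some fixed $\phi$ satisfies

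$$
\mathbb E\sum_t\Gamma(q_t,P_t)\le0.
$$

On every path of this process, Lemma 2(b) supplies an $f\in\mathcal F_d$ with $g(f,P_t)\ge\frac34-\frac14=\frac12$ for all $t\le d^2$. Consequently,

$$
\mathbb E[\mathrm{Preq}_n]\ge\frac{r(d)\,d^2}{10}\ge\frac{n\,r(\sqrt n)}{40},
$$

where we used $d^2\ge n/4$ and $r(d)\ge r(\sqrt n)$. Together with Section C.1 and Lemma 4, this proves Theorem 2. ∎

## D PROOF OF THEOREM 3

### D.1 Dimension at Most One

Let $\mathcal F$ have Littlestone dimension at most one. At each $x$, at most one label is assigned by two or more distinct members of $\mathcal F$. Otherwise $x$ would be the root of a shattered tree of depth two, since any two distinct classifiers disagree somewhere.

Let $c_0(x)$ be this shared label if it exists, and an arbitrary label otherwise. If $y\ne c_0(x)$, then at most one member of $\mathcal F$ maps $x$ to $y$. Put $\mathcal H=\mathcal F\cup\{c_0\}$.

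Define experts $E_1,\dots,E_n$ with decisions in $\mathcal H$. Expert $E_i$ plays $c_0$ through round $i$. If $y_i\ne c_0(x_i)$ and some member of $\mathcal F$ maps $x_i$ to $y_i$, it plays that unique member afterwards. Otherwise it continues with $c_0$.

Fix $f\in\mathcal H$. Let $i$ be the first round in which $f$ is correct and $c_0$ is wrong, or let $i=n$ if there is no such round. Then $E_i$ makes at most one more mistake than $f$. Exponential weights with $n$ experts and $n$ rounds has regret at most $\sqrt{(n/2)\ln n}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Hence

$$
V_n(\mathcal H)\le1+\sqrt{(n/2)\ln n}.
$$

By (2), $W_n(\mathcal F,\mathcal G)\le W_n(\mathcal H)=O(n^{3/4}\sqrt{\log n})$. This proves part 2.

### D.2 Dimension Two

Let $\mathcal T$ be the countable set of all tables with values in $\mathbb N$. Let $\mathcal X$ consist of the pairs $(s,\tau)$ of a name and a table, and let $\mathcal Y=\mathbb N\sqcup\mathcal T$. For $h\in\mathcal T$, define

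$$
c_h(s,\tau)=\begin{cases}h(s)&\text{if }h\text{ accepts }(s,\tau),\\h&\text{otherwise.}\end{cases}
$$

Set $\mathcal F=\{c_h:h\in\mathcal T\}$.

*Two mistakes suffice.* Consider a sequence labeled by $c_h$. Any label in $\mathcal T$ identifies $h$, after which no mistake is needed. Predict arbitrarily on the first instance $(s,\tau)$. If its label is an integer $y$, then

$$
h\subseteq\psi:=(\tau\setminus s)\cup\{(s,y)\}.
$$

On later instances $(s',\tau')$, predict $\psi(s')$ if it is defined, and predict arbitrarily otherwise. Every later integer label equals $h(s')=\psi(s')$. So a further mistake can occur only on a label that identifies $h$. The Littlestone dimension is therefore at most two.

*The prequential regret is maximal.* Fix a learner and a number $m$ of samples per round. Apply Lemma 2 with $K=n$, $L=1$, and $\Lambda=[b]$, dropping the constant position $j=1$ from the examples.

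By part (a), the learner errs with probability at least $1-1/b$ in each round when $\phi$ is uniform. As in Section C.4, some fixed $\phi$ then satisfies

$$
\mathbb E\sum_t\ell(q_t,P_t)\ge n(1-1/b).
$$

By part (b), on every path there is a table $f$ with $\ell(c_f,P_t)\le m/M$ for all $t$. Thus

$$
W_n(\mathcal F,\mathcal G)\ge n\Big(1-\frac1b-\frac mM\Big).
$$

The class does not depend on $b$ or $M$. Letting both tend to infinity gives $W_n(\mathcal F,\mathcal G)\ge n$. The reverse inequality holds because the loss lies in $[0,1]$. Finally, part 2 rules out dimension at most one, so the dimension is exactly two. ∎
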